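\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Vol}{\operatorname{Vol}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}

\begin{frontmatter}

\title{Billiard Walk: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Billiard Walk samples a bounded region by following billiard trajectories
of random length. We give a short, self-contained proof that it converges
to the uniform distribution from every starting point. The convex case
needs no transition density and comes with an explicit rate. In the
nonconvex case connectedness suffices. We use the rule that the walk stays
in place after a failed trajectory, and show that the theorem is false if
the trajectory is restarted instead.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Uniform samples from a bounded region $Q\subset\mathbb{R}^n$ are commonly
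obtained by running a Markov chain, such as Hit-and-Run \cite{Smith} or
the Billiard Walk (BW) of Gryazina and Polyak \cite{GP}. The main result
of \cite{GP} is that BW is asymptotically uniform from any starting point.
It is stated for convex regions, and for regions in which any two points
are joined by a broken line with a bounded number of links.

The proof in \cite{GP} argues that the chain has a symmetric transition
density, positive after sufficiently many steps, and then applies a
convergence theorem from \cite{Smith}. The density is the delicate part.
It is obtained by treating the boundary as locally flat, although a curved
wall can focus a beam of trajectories to a point.

Later work on related samplers includes several proofs for flat walls.
Afshar and Domke \cite{AD} establish stationarity for Hamiltonian Monte
Carlo with reflections at affine boundaries. Chevallier, Pion and Cazals
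\cite{CPC} prove uniform ergodicity of a reflected Hamiltonian sampler in
a polytope; this is the closest precedent for Theorem 1 below.
Jankovi\'c et al.\ \cite{JCTF} treat a billiard chain on the boundary of a
polytope by unfolding its trajectories, computing a symmetric density and
invoking the theory of Harris chains. For direct approaches to the general
convergence theory see \cite{AG,Forre}.

In this paper we use two facts about BW. It preserves the uniform
distribution, as one sees by differentiating the length of a trajectory,
and it can move along any segment inside $Q$. For convex regions these
facts give convergence at once. For nonconvex regions a telescoping sum
gives convergence from almost every point, and the same differentiation
then covers the remaining points. No density is computed, no estimate on
trajectories that hit corners is needed, and no theorem on billiards or
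Markov chains is quoted.

The ingredients are classical. Length as a generating function goes back
to Hamilton and Birkhoff (see \cite{Tab}), and volume-preserving
involutions are the usual source of stationarity in Hamiltonian Monte
Carlo \cite{Neal}. The contraction in Theorem 1 is Doeblin's. The
telescoping sum is an elementary form of the reverse martingale approach
to Markov chain convergence (compare \cite{BF}). The last step is the
billiard version of the isolation of conjugate points, proved with a
standard identity for Lagrangian subspaces (compare \cite{Arnold}). Our
contribution is the short route through them.

One correction to the algorithm is unavoidable. When a trajectory has too
many reflections, the routine printed in \cite{GP} keeps its length and
draws another direction. This loop is infinite with positive probability,
so the theorem cannot hold for that routine literally. We let the walk
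stay at its current point, as in \cite[Algorithm 5]{CEFRT}.

Section 2 contains the algorithm and the complete proofs. Section 3
examines other ways of handling failed trajectories, and Section 4 uses
the cube to show that redrawing the length as well produces a bias.

\section{Algorithm}

Let $Q\subset\mathbb{R}^n$, $n\ge2$, be bounded, open and connected, with
diameter $D$ and uniform distribution $\lambda(A)=\Vol(A)/\Vol(Q)$. A
boundary point is \emph{smooth} if $\partial Q$ is a $C^2$ hypersurface
near it. We assume nothing about the remaining boundary points, so
piecewise smooth boundaries are included. Fix $\tau>0$, an integer
$R\ge0$ and a point $x^0\in Q$.

\medskip
{\bf One step of BW, from $x^N$ to $x^{N+1}$.}
\begin{enumerate}
\item Draw independently a length $\ell$, exponential with mean $\tau$,
and a direction $d$, uniform on the unit sphere.
\item Travel the distance $\ell$ from $x^N$, starting in the direction $d$.
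At a boundary point with unit normal $s$, replace $d$ by $d-2(d,s)s$.
\item Call the trajectory \emph{admissible} if it ends in $Q$ and meets
$\partial Q$ at most $R$ times, always transversally and at smooth points.
In that case $x^{N+1}$ is its end-point. Otherwise $x^{N+1}=x^N$.
\end{enumerate}

Write $\P_N(A|x)$ for the probability that $x^N\in A$ when $x^0=x$, and
$\P=\P_1$. We work with Borel sets; a Lebesgue measurable set lies between
two Borel sets of equal volume, so the results extend to it.

It is convenient to let the particle move for unit time with initial
velocity $v=\ell d$. If $\sigma$ is the area of the unit sphere, $v$ has
the density
$$
g(v)=\frac{e^{-\|v\|/\tau}}{\tau\sigma\|v\|^{n-1}} .
$$
Put $\varepsilon=\Vol(Q)\,e^{-D/\tau}/(\tau\sigma D^{n-1})$. Counting only
trajectories without reflections, we get for every convex $C\subseteq Q$
\begin{equation}\label{minor}
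\P(A|x)\ge\int_A g(y-x)\,\dd y\ge\varepsilon\lambda(A),
\qquad x\in C,\quad A\subseteq C .
\end{equation}

\begin{theorem}
If $Q$ is bounded, open and convex, then for every $x\in Q$ and every
measurable $A\subseteq Q$
$$
|\P_N(A|x)-\lambda(A)|\le(1-\varepsilon)^N .
$$
\end{theorem}

\textit{Proof.} We first show, without using convexity, that $\lambda$ is
stationary. Let $U$ be the set of pairs $(x,v)$, $v\ne0$, with admissible
trajectories. Denote the vertices of such a trajectory by
$x=z_0,z_1,\dots,z_k,z_{k+1}=y$ and its final velocity by $w$. The
reflections are transversal and there are no other contacts with
$\partial Q$. By the implicit function theorem, applied at each reflection
in turn, $U$ is open, $k$ is locally constant, and the $z_j$ and $w$ are
$C^1$ functions of $(x,v)$.

Let $e_j$ be the unit vector from $z_j$ to $z_{j+1}$. Differentiating
$\ell=\sum_j\|z_{j+1}-z_j\|$ gives
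$$
\dd\ell=(e_k,\dd y)-(e_0,\dd x)+\sum_{j=1}^k(e_{j-1}-e_j,\dd z_j).
$$
The last sum vanishes, since $e_{j-1}-e_j$ is normal to the boundary and
$\dd z_j$ is tangent to it. Hence $\ell\,\dd\ell=(w,\dd y)-(v,\dd x)$, and
the exterior derivative of this identity is
\begin{equation}\label{sympl}
\sum_{m=1}^n\dd w_m\wedge\dd y_m=\sum_{m=1}^n\dd v_m\wedge\dd x_m .
\end{equation}
(For $C^1$ functions the rule $\dd(f\,\dd u)=\dd f\wedge\dd u$ holds in
the sense of distributions, by smoothing.) The $n$th exterior power of
(\ref{sympl}) says that $(x,v)\mapsto(y,w)$ has Jacobian $1$.

Put $T(x,v)=(y,-w)$ on $U$ and $T(x,v)=(x,v)$ elsewhere. An admissible
trajectory run backwards is admissible, so $T$ maps $U$ onto itself and is
its own inverse. It preserves volume and $\|v\|$, hence also the measure
$\lambda(\dd x)\,g(v)\,\dd v$. One step of BW takes $x$ to the first
component of $T(x,v)$. Thus $\lambda$ is stationary, and the errors
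$h_N(x)=\P_N(A|x)-\lambda(A)$ satisfy
\begin{equation}\label{err}
|h_N|\le1,\qquad \int h_N\,\dd\lambda=0,\qquad
h_{N+1}(x)=\int h_N(y)\,\P(\dd y|x).
\end{equation}

Now let $Q$ be convex. By (\ref{minor}), $\P(\cdot|x)-\varepsilon\lambda$
is a nonnegative measure of mass $1-\varepsilon$. By (\ref{err}), the
integral of $h_N$ against it is $h_{N+1}(x)$. Therefore
$\sup|h_{N+1}|\le(1-\varepsilon)\sup|h_N|$. $\Box$

\medskip
The nonconvex case does not need the bound on the number of links that is
assumed in \cite[Theorem 2]{GP}.

\begin{theorem}
If $Q$ is bounded, open and connected, then for every $x\in Q$ and every
measurable $A\subseteq Q$
$$
\lim_{N\to\infty}\P_N(A|x)=\lambda(A).
$$
\end{theorem}

\textit{Proof. Almost every starting point.} Expanding the square and
using (\ref{err}) and stationarity, we find
$$
\iint\bigl(h_N(y)-h_{N+1}(x)\bigr)^2\,\P(\dd y|x)\,\lambda(\dd x)
=\int h_N^2\,\dd\lambda-\int h_{N+1}^2\,\dd\lambda .
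$$
The sum over $N$ is at most $1$. So for almost every $x$ we have
$h_N(y)-h_{N+1}(x)\to0$ for $\P(\cdot|x)$-almost every $y$.

Call $y$ and $y'$ equivalent if $h_N(y)-h_N(y')\to0$. Every open ball in
$Q$ contains a point $x$ as above, so by (\ref{minor}) almost all points
of the ball lie in one equivalence class. Overlapping balls have the same
class. Since $Q$ is connected and is a countable union of balls, one class
$E$ has $\lambda(E)=1$. For $y\in E$, bounded convergence gives
$$
h_N(y)=\int\bigl(h_N(y)-h_N(y')\bigr)\,\lambda(\dd y')\to0 .
$$

\textit{Every starting point.} Fix $x$ and regard $y,w$ as functions on
$V=\{v:(x,v)\in U\}$, with Jacobian matrices $Y,W$. We claim that
$y(v)\in E$ for almost every $v\in V$. It suffices to show that
$\det Y\ne0$ almost everywhere, because the preimage of a null set under a
local diffeomorphism is null.

With $\dd x=0$, identity (\ref{sympl}) reads $Y^TW=W^TY$. Hence, with
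$i=\sqrt{-1}$,
$$
(Y+iW)^*(Y+iW)=Y^TY+W^TW .
$$
This matrix is positive definite, since $Y$ stacked on $W$ forms $n$
columns of the invertible Jacobian matrix of $(x,v)\mapsto(y,w)$. So the
polynomial $\det(Y+tW)$ is nonzero at $t=i$ and has finitely many roots.
Changing the length of the last segment gives, for small real $t$ and
locally uniformly in $v$,
\begin{equation}\label{extend}
y\bigl((1+t)v\bigr)=y(v)+t\,w(v).
\end{equation}
Differentiating in $v$, we get $(1+t)\,Y((1+t)v)=Y(v)+tW(v)$. Thus the
zeros of $\det Y$ are isolated on every ray from the origin. By polar
coordinates they form a null set, and the claim follows.

Finally, let $a(x)=\int_Vg(v)\,\dd v$ be the probability of an admissible
trajectory. It is positive because $Q$ is open. We have
\begin{equation}\label{last}
h_{N+1}(x)=\bigl(1-a(x)\bigr)h_N(x)+\int_Vh_N(y(v))\,g(v)\,\dd v ,
\end{equation}
and the integral tends to zero by the claim and bounded convergence. So
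$L=\limsup|h_N(x)|$ satisfies $L\le(1-a(x))L$, that is, $L=0$. $\Box$

\section{Discussion}

The proofs are complete. We now look at the conventions made in step 3.

\subsection{Nonsmooth points and tangential contacts}

From special starting points a corner is hit with positive probability
\cite[Subsection 3.1]{GP}. This only decreases $a(x)$, so the theorems
cover such points.

Tangential contacts do not occur in a convex region. In a nonconvex one we
could also accept trajectories that go straight through such contacts
while remaining in the closure of $Q$. Theorem 2 still holds, by the
following two observations.

First, the pairs $(z+tw,w)$, where $t\in\mathbb{R}$ and $w$ is tangent to
$\partial Q$ at a smooth point $z$, form a $C^1$ image of a manifold of
dimension $2n-1$, hence a null set $Z$. If $(x,v)$ is newly accepted, then
$T(x,qv)\in Z$ for a rational $q$ slightly below the time of the first
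tangential contact. So the newly accepted pairs form a null set, and
$\lambda$ remains stationary.

Second, cut an accepted trajectory at rational times into pieces that are
either straight or admissible. A straight piece of duration $t$ is
described by the map $(x,v)\mapsto(x+tv,v)$, regardless of the boundary.
An admissible one is described by the billiard motion on the open set
where $(x,tv)\in U$. There are countably many compositions of these maps.
Each is $C^1$ on an open set and describes broken lines that obey the
reflection law, so it satisfies (\ref{sympl}) and (\ref{extend}). The
claim in the proof of Theorem 2 applies to each composition, and
(\ref{last}) finishes the argument as before.

\subsection{The bound $R$ and restarts}

A trajectory with at most $R$ reflections has length at most $(R+1)D$.
Suppose that after a failure we keep $\ell$ and redraw only $d$, as in
step 4 of \cite{GP}. Then each step runs forever with probability at least
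$p=e^{-(R+1)D/\tau}$. The point $x^N$ is produced with probability at most
$(1-p)^N$, so convergence fails even for $A=Q$.

Suppose instead that both $\ell$ and $d$ are redrawn until the trajectory
is admissible. Then the chain converges from every starting point to
$$
\pi(\dd x)=\frac{a(x)}{\bar a}\,\lambda(\dd x),\qquad
\bar a=\int a\,\dd\lambda .
$$
Indeed, $T$ preserves the measure $\lambda(\dd x)g(v)\dd v$ conditioned on
$U$. Under it, $x$ has the law $\pi$ and $v$ has the law of the first
admissible draw at $x$. So $\pi$ is stationary. It has the same null sets
as $\lambda$, and (\ref{minor}) still holds. The proof of Theorem 2
therefore applies with $\pi$ in place of $\lambda$, and (\ref{last})
becomes $h_{N+1}(x)=a(x)^{-1}\int_Vh_N(y(v))g(v)\,\dd v$.

Since $\lambda-\bar a\pi$ is a nonnegative measure of mass $1-\bar a$, we
have $|\pi(A)-\lambda(A)|\le1-\bar a$. The bias is thus small when
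failures are rare. It vanishes only if $a$ is constant almost everywhere.

\section{Test set: the cube}

For $Q=(0,1)^n$ we have $\pi\ne\lambda$ for all $n\ge2$, $R$ and $\tau$.
Reflecting the cube in its faces unfolds a trajectory into the segment
from $x$ to $z=x+v$. For almost every $v$ there are exactly
$\sum_m|\lfloor z_m\rfloor|$ reflections, all at smooth points. Hence
$$
1-a(x)=\int_F g(z-x)\,\dd z,\qquad
F=\Bigl\{z:\sum_{m=1}^n|\lfloor z_m\rfloor|>R\Bigr\}.
$$
The set $F$ does not depend on $x$ and does not meet $Q$. With $r=\|v\|$,
the function
$$
r^{n-1}\frac{\partial g}{\partial r}
=-\frac{e^{-r/\tau}}{\tau\sigma}\Bigl(\frac1\tau+\frac{n-1}{r}\Bigr)
$$
has a positive derivative, so $\Delta g>0$ away from the origin.
Differentiation under the integral gives $\Delta a<0$ in $Q$, and $a$ is
not constant. Of the three rules for a failed trajectory, only staying in
place gives the uniform limit here.

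\end{document}
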